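# Depth takes label-noise SGD below the nuclear-norm threshold in matrix sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-noise SGD recovers low-rank matrices in two-layer linear networks by implicitly minimizing a weighted nuclear norm. We prove that deeper networks with large inner layers do strictly better. At every depth of at least three and every aspect ratio, they recover a target of fixed rank to arbitrary accuracy from a constant fraction fewer Gaussian measurements than nuclear-norm minimization needs. For tall matrices, four layers reach the number of degrees of freedom, which is half the two-layer threshold. This holds even on instances where every flattest interpolator is far from the target. The proof shows that the noise makes the inner layers reweight the nuclear norm over time.

## 1 Introduction

When a network can fit its data in many ways, the noise of the training algorithm helps decide which fit is returned. For stochastic gradient descent (SGD) with label noise, this choice has a precise description. Once the data are fitted, the iterates drift among interpolators along the gradient flow of the *sharpness*, the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

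Stéphanovitch & Stromme (2026) followed this flow to its limit for two-layer linear networks in matrix sensing. There the sharpness induces a weighted nuclear norm, and label-noise SGD recovers a low-rank target from initializations at which gradient descent fails. They left open what further layers contribute. The existing theory suggests that they contribute little: under restricted isometry, the least sharpness of a representation of $M$ is approximately a power of $\|M\|_*$ at every depth (Gatmiry et al., 2023). This leads to the following question:

*Can depth make noise a better regularizer than the nuclear norm?*

We show that it can, and that for tall matrices the gain is the largest possible. It comes from the trajectory of the sharpness flow and is not explained by the minimizers of the sharpness.

### 1.1 Main contributions

We estimate a $d_1\times d_2$ matrix $M_\star$ of fixed rank $r$ from $n$ Gaussian measurements. Asymptotically, $M_\star$ has $r(d_1+d_2)$ degrees of freedom, while nuclear-norm minimization needs $2r(d_1+d_2+\sqrt{d_1d_2})$ measurements. We take any full-rank two-layer initialization, insert large inner layers without changing the represented matrix, and train all layers with one step size.

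**Theorem 1 (informal).** *Let $M_\star$ have distinct nonzero singular values. With two layers, label-noise SGD recovers $M_\star$ from every full-rank initialization only above the nuclear-norm threshold. With three or more layers it does so strictly below that threshold. With four or more layers and $d_1/d_2$ large, $(1+\gamma)r(d_1+d_2)$ measurements suffice, for any fixed $\gamma>0$.*

To our knowledge, this is the first proof that depth lowers the sample threshold of noise-induced regularization in matrix sensing. It also gives instances where label-noise SGD recovers the target while global sharpness minimization in the same network does not (Corollary 2).

### 1.2 Related work

**Noise and implicit regularization.** We use the small-step limit of Li et al. (2022), and the two-layer analysis of Stéphanovitch & Stromme (2026) for the first phase of training. Varre et al. (2024) and Wang & Jacot (2024) identify other ways in which noise lowers rank in linear networks. Corlouer et al. (2026) study SGD in deep linear networks at small initialization. For deterministic training from small initialization, the low-rank bias of depth is studied by Arora et al. (2019).

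**Flatness and low-rank structure.** Ding et al. (2024) prove that the flattest two-layer interpolators recover the target, and argue that depth may be harmful. Gatmiry et al. (2023) prove approximate recovery by the flattest interpolators at every depth. Both works concern global minimizers and argue through the nuclear norm.

**Thresholds and reweighting.** The nuclear-norm phase transition is described by Donoho et al. (2013) and Amelunxen et al. (2014). Reweighting is a classical way to improve on it (Fazel et al., 2003), and purpose-built algorithms have been reported to approach the number of degrees of freedom (Kümmerle & Sigl, 2018; Romanov & Gavish, 2018). Khajehnejad et al. (2011) proved that one reweighting step strictly improves the $\ell_1$ threshold for certain random signals. We share their idea that the convex solution is still accurate just below its threshold. Here, however, the weights are produced by the training dynamics, and the weighted problems are nonconvex and need not be solved to optimality. To control this we use an energy-dissipation argument in the spirit of Sandier & Serfaty (2004). Separated time scales between layers appear in another setting in Marion & Berthier (2023).

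## 2 Two layers fail while deeper networks recover

### 2.1 Matrix sensing and training dynamics

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

**Measurements.** Fix $\sigma_1>\dots>\sigma_r>0$. The target is a deterministic matrix $M_\star=U_\star\Lambda V_\star^\top\in\mathbb R^{d_1\times d_2}$ with $\Lambda=\operatorname{diag}(\sigma_i)$. The data are $y_i=\langle A_i,M_\star\rangle$ for $i\le n$, where the $A_i$ have independent standard Gaussian entries. We consider the limit
$$d_1\ge d_2\to\infty,\qquad d_2/d_1\to\rho\in[0,1],\qquad n/d_1\to\nu\in(0,\infty).$$
"With high probability" means with probability tending to one in this limit. The two reference thresholds are
$$\nu_{\rm dof}=r(1+\rho),\qquad \nu_{\rm nuc}=r(1+\rho)+r(1+\sqrt\rho)^2 .$$
Below $\nu_{\rm dof}$, the data do not determine $M_\star$ among matrices of rank $r$.

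**Factorized model.** For depth $L\ge2$, put $N=L-2$ and
$$M=UGV^\top,\qquad G=W_1\cdots W_N,$$
with $U\in\mathbb R^{d_1\times m}$, $V\in\mathbb R^{d_2\times m}$, $W_j\in\mathbb R^{m\times m}$ and $m\ge d_1+d_2$.

**A common initialization.** Let $\binom{U_0}{V_0}$ have full row rank. For $\alpha>0$ we start from
$$U=\alpha^{-N/2}U_0,\qquad V=\alpha^{-N/2}V_0,\qquad W_j=\alpha I. \tag{1}$$
The initial product is $U_0V_0^\top$ at every depth.

**Label-noise SGD.** Fix a noise level $\varsigma>0$. Each iteration draws an index $i$ and a perturbation $\xi\in\{\pm\varsigma\}$ uniformly. It then takes a gradient step of size $\eta$ on $\frac12(\langle A_i,M\rangle-y_i-\xi)^2$ in all layers. Let $M_k$ be the product after $k$ iterations.

On a given instance, we say that *depth $L$ recovers* if, for every $(U_0,V_0)$ as above, every $\varepsilon>0$ and every sufficiently large $\alpha$, there is $S>0$ such that
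$$\lim_{\eta\to0}\mathbb P\big(|M_{\lfloor S/\eta^2\rfloor}-M_\star|\le\varepsilon\big)=1 .$$
In particular, $\varepsilon$ is arbitrary at fixed dimensions.

### 2.2 Main separation theorem

**Theorem 1.** *The following statements hold with high probability over the sensing matrices.*

*(a) Depth two recovers if $\nu>\nu_{\rm nuc}$. If $\nu_{\rm dof}<\nu<\nu_{\rm nuc}$, it does not: for some $c>0$ independent of the dimensions, there is a nonempty open set of initializations from which $\lim_{\eta\to0}\mathbb P(|M_{\lfloor S/\eta^2\rfloor}-M_\star|\ge c)=1$ for every $S>0$.*

*(b) For every $L\ge3$ and $\rho\in[0,1]$, there is $\gamma>0$ such that depth $L$ recovers whenever $\nu>\nu_{\rm nuc}-\gamma$.*

*(c) Let $L\ge4$, or let $L=3$ and $r=1$. For every $\gamma>0$, there is $\rho_0>0$ such that depth $L$ recovers whenever $\rho\le\rho_0$ and $\nu\ge(1+\gamma)\nu_{\rm dof}$.*

The constants may depend on $L$ and on the $\sigma_i$. When $d_1\gg d_2$, the threshold is therefore $2rd_1$ at depth two and $rd_1$ at every depth of at least four.

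The noise is essential. As $\alpha\to\infty$, the endpoint of noiseless gradient flow from (1) tends to the two-layer endpoint (Appendix A.2). For large, well-conditioned $U_0,V_0$, that endpoint keeps a constant fraction of the initial error (Stéphanovitch & Stromme, 2026, Proposition 2).

Recovery is also not a consequence of reaching the flattest solution.

**Corollary 2.** *Let $L\ge4$, $\rho=0$, $\nu=3r/2$ and $\sigma_i\in[1,2]$, with $r$ above a numerical constant. With high probability, depth $L$ recovers, while every depth-$L$ interpolator of minimal Hessian trace has relative Frobenius error at least $1/200$.*

## 3 Why depth improves recovery

The outer layers first solve the two-layer problem. The inner layers then slowly lower the price of the large singular values of the current solution, until $M_\star$ is cheaper than every nearby interpolator. This section states the three propositions that make this precise.

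### 3.1 Large inner layers reweight the nuclear norm

Define
$$S_L=\frac1{nd_2}\sum_iA_iA_i^\top,\qquad S_R=\frac1{nd_1}\sum_iA_i^\top A_i,$$
$$\mathcal AX=d_1^{-1/2}(\langle A_i,X\rangle)_{i\le n},\qquad \mathcal BX=\mathcal A(S_L^{-1/2}XS_R^{-1/2}).$$
We divide each $W_j$ by $\alpha$, keeping the names $W_j$ and $G$, and set
$$u=\alpha^{N/2}(d_2/d_1)^{1/4}S_L^{1/2}U,\qquad v=\alpha^{N/2}(d_1/d_2)^{1/4}S_R^{1/2}V,\qquad \beta=\alpha^{-L}.$$
From now on $M=uGv^\top$ is the whitened product, with singular values $s_1\ge s_2\ge\dots$ padded by zeros. The whitened target $\widetilde M_\star=S_L^{1/2}M_\star S_R^{1/2}$ has singular values $\tilde\sigma_i$. We put $\Delta=M-\widetilde M_\star$, call $M$ *feasible* if $\mathcal B\Delta=0$, and write $m_0$ for the least nuclear norm of a feasible matrix.

Up to a constant factor, the sharpness is
$$E=\tfrac12|uG|^2+\tfrac12|vG^\top|^2+\beta\Phi, \tag{2}$$
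where $\Phi\ge0$ is a polynomial independent of $\beta$. After a linear change of time, its gradient flow on the feasible set is
$$\beta\,\Gamma(\dot u,\dot v)=-\nabla_{u,v}\big(E-\langle Z,M\rangle\big),\qquad \dot W_j=-\nabla_{W_j}\big(E-\langle Z,M\rangle\big). \tag{3}$$
Here $\Gamma$ is a fixed positive-definite operator and $Z\in\operatorname{range}\mathcal B^*$ is a multiplier. Let $D=-\dot E$ be the dissipation. Let $x_1\le\dots\le x_m$ be the singular values of $W_1$. We call $w_i=x_i^N$ the *weights*.

We prove recovery by contradiction. On a fixed instance, a *failing family* consists of a pair $(U_0,V_0)$, a number $\varepsilon>0$, and a sequence $\beta\to0$ along which (3) keeps $|\Delta|\ge\varepsilon$ for as long as it exists. A *limit state* is a finite limit of $(u,v,W,\dot W,\dot x,D)$ as $\beta\to0$, taken at times where $x$ is differentiable. We write $o_\beta(1)$ for errors that vanish in this limit.

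A feasible matrix $M=\sum_js_je_jf_j^\top\ne\widetilde M_\star$ is *stationary with weights $\hat w_j$* if some $Z\in\operatorname{range}\mathcal B^*$ satisfies
$$Zf_j=\hat w_je_j,\qquad Z^\top e_j=\hat w_jf_j\qquad\text{whenever }s_j>0. \tag{4}$$

**Proposition 3 (The reweighting law).** *For a failing family, the origin of time can be chosen so that $W_j(0)\to I$ and $E(0)\to m_0$. On any bounded interval on which $x_1$ stays bounded away from zero, the flow exists and*
$$E\ge\sum_iw_is_i-o_\beta(1). \tag{5}$$
*In every limit state there is a permutation $\hat s$ of $s$ such that $M$ is stationary with $\hat s_i$ carrying the weight $w_i$, and*
$$E=\sum_iw_i\hat s_i,\qquad D\ge N\sum_ix_i^{2N-2}\hat s_i^2,\qquad \dot x_i=-x_i^{N-1}\bar s_i. \tag{6}$$
*Here $\bar s$ is the image of $\hat s$ under a doubly stochastic matrix acting within groups of equal weights.*

We order $\hat s$ decreasingly within each such group, and call the state *matched* if $\hat s_i=s_i$ for all $i\le r$. By (6), each weight falls at a speed proportional to the singular value it carries.

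### 3.2 The weights reach the recovery boundary

Put $\zeta_i(\tau)=(\sigma_i^2+\tau^2)^{1/2}$, with $\sigma_i=0$ for $i>r$. For tall matrices, the energy will be close to
$$\bar F(w)=\min_{\tau\ge0}F(w,\tau),\qquad F(w,\tau)=\sum_{i\le r}w_i\zeta_i(\tau)+\frac\tau2\Big(\nu-r-\sum_{i\le r}w_i^2\Big). \tag{7}$$
The minimizer $\tau^\circ(w)$ predicts the error $|\Delta|/\sqrt\nu$. It vanishes exactly when $\sum_{i\le r}w_i^2\le\nu-r$. The predicted singular values and the predicted motion are
$$s_i^\circ(w)=\partial_{w_i}\bar F=\zeta_i(\tau^\circ)-\tau^\circ w_i,\qquad \dot x_i^\circ=-(x_i^\circ)^{N-1}s_i^\circ\big((x^\circ)^N\big),\qquad x_i^\circ(0)=1, \tag{8}$$
for $i\le r$, with $s_i^\circ=0$ and $x_i^\circ=1$ for $i>r$. We treat two cases.

* **Case I:** $\nu=\nu_{\rm nuc}$ and $L\ge3$. Put $w_i^\circ=1$ for all $i$.
* **Case II:** $\rho=0$, $r<\nu<2r$, and $L$ is as in Theorem 1(c). Put $w^\circ=x^\circ(t_*)^N$, where $t_*$ is the time at which $\sum_{i\le r}x_i^\circ(t)^{2N}=\nu-r$.

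The next two statements concern *typical sequences* of instances, meaning deterministic sequences that satisfy the Gaussian estimates of Appendix B. Define the energy gap to the target by
$$g=E-\sum_{i\le r}w_i\tilde\sigma_i .$$

**Proposition 4 (Arrival at the boundary).** *In Cases I and II there is $c_1>0$ with the following property. For every $\omega>0$ there are $T>0$ and a bounded time interval $I$, with final subinterval $I'$ of length $T$, such that far enough along a typical sequence every failing family satisfies the following for small $\beta$. The weights lie in $[c_1,2]$ up to the end of $I$, and:*

*(i) $g\le o_\beta(1)$ at the start of $I$, and on $I$ we have $\|\Delta\|_*\le\omega$ and $\max_i|w_i-w_i^\circ|\le\omega$;*

*(ii) on $I'$ we have $w_i\le w_i^\circ-c_1T$ for $i\le r$, $w_j\ge1-\omega T$ for $j>r$, and*
$$g\ge-\omega T,\qquad \sum_jw_j^\circ(s_j-\tilde\sigma_j)\ge-\omega T\|\Delta\|_* .$$

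### 3.3 Why the flow cannot stall next to the target

The limit $\beta\to0$ gives only first-order stationarity. Directions that have decayed may take a long time to regrow, so the outer layers could remain at a saddle. We do not exclude saddles. We show instead that the critical values near the target have a gap, which the energy cannot cross.

**Proposition 5 (A gap in the critical values).** *In Cases I and II there is $c_2>0$ such that the following holds far enough along a typical sequence. Let $M$ be stationary with $\|\Delta\|_*\le c_2$ and $|\hat w_j-w_j^\circ|\le c_2$ whenever $s_j>0$. Put $\hat g=\sum_j\hat w_j(s_j-\tilde\sigma_j)$. Then either*

*(i) $\hat g\ge c_2\|\Delta\|_*$, or*

*(ii) $\hat g<0$ and $s_i\le\tilde\sigma_i-c_2\|\Delta\|_*$ for all $i\le r$.*

The flow arrives below the gap, so it never meets states of type (i). States of type (ii) cease to exist once the weights pass $w^\circ$. No failing family can therefore exist; see Appendix E.1.

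## 4 Discussion and future work

At depth two, the bias of label noise is described by a fixed penalty. In the deep networks studied here, the inner layers keep a record of which directions carried large singular values, and this record changes the penalty as training proceeds.

The theorem has several limits. For square matrices the gain $\gamma$ is not explicit, and we do not know whether some depth reaches $\nu_{\rm dof}$. We give no bounds on $\alpha$, $\eta$ or $S$, and we do not follow the flow after it reaches the target accuracy. Part (a) proves failure on an open set of initializations, not on all of them. Repeated singular values are not covered. Nor does part (c) cover depth three with $r>1$, where a weight in (8) can vanish before time $t_*$. The effect of depth at standard random initialization remains to be quantified.

## References

D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

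S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

E. Candès, B. Recht. Simple bounds for recovering low-complexity models. *Mathematical Programming*, 2013.

G. Corlouer, A. Semler, A. Strang, A. Gietelink Oldenziel. Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366, 2026.

A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 2013.

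M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.

C. Kümmerle, J. Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *JMLR*, 2018.

Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

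P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.

E. Romanov, M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 2018.

E. Sandier, S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Communications on Pure and Applied Mathematics*, 2004.

A. Stéphanovitch, A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026. Statement numbers follow the conference version.

A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: rank deficiency in linear networks. *NeurIPS*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. *ICLR*, 2024.

## A The sharpness flow reweights the nuclear norm

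Throughout the appendices, $c$ and $C$ are positive constants independent of the dimensions and of the width. The results quoted as (X1)–(X5) are stated in Appendix E.3.

### A.1 The rescaled flow and its regular points

At an interpolator, the Hessian trace is $n^{-1}\sum_i|\nabla r_i|^2$, where $r_i$ is the $i$th residual. In the original variables, the derivatives in $U$ and $V$ contribute $d_1|S_R^{1/2}VG^\top|^2+d_2|S_L^{1/2}UG|^2$. In the rescaled variables this equals
$$\alpha^N\sqrt{d_1d_2}\,\big(|uG|^2+|vG^\top|^2\big).$$
A derivative in an inner layer contains $U$, $V$ and $N-1$ inner layers, so its square scales as $\alpha^{-2}=\alpha^N\beta$. This proves (2).

The Euclidean metric becomes $\alpha^2\big(\beta|(du,dv)|_\Gamma^2+\sum_j|dW_j|^2\big)$. This gives (3) and
$$D=\beta|(\dot u,\dot v)|_\Gamma^2+\sum_j|\dot W_j|^2\ge|\dot x|^2. \tag{9}$$

Let $M\ne\widetilde M_\star$ be feasible, and let $Z\in\operatorname{range}\mathcal B^*$ satisfy $ZvG^\top=0$ and $Z^\top uG=0$. Then $ZM^\top=0$ and $Z^\top M=0$, so $Z$ is orthogonal to the fixed-rank tangent space at $M$. Hence $Z=0$ by (X3). Every such point is therefore regular, even when only $u$ and $v$ are varied.

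### A.2 Proof of Proposition 3

*Step 1: the first phase is a two-layer phase.* On the time scale of the outer layers, the loss gradient flow and the sharpness flow move the inner layers at speed $O(\beta)$. At $\beta=0$ they are the two-layer flows.

By (X2), the two-layer loss flow ends at a regular point. Near this point, uniformly in $\beta\in[0,1]$, the residual decays exponentially and the remaining path length is at most a constant times the residual. Combined with finite-time continuity, this shows that the deep endpoint converges to the two-layer endpoint as $\beta\to0$.

The projected vector field is smooth in the state and in $\beta\ge0$ near the two-layer sharpness path. The deep sharpness flow therefore follows that path on every bounded interval of this time scale. For a failing family, the two-layer limit cannot be the target. By (X2), it is a global minimizer, of energy $m_0$. A diagonal choice of starting times gives $W_j(0)\to I$ and $E(0)\to m_0$.

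*Step 2: compactness.* Since $\int D\le E(0)$, the $W_j$ are bounded on bounded intervals. While $G^{-1}$ is bounded, (2) bounds $u$ and $v$. Apart from $\beta\Phi$, the function $E-\langle Z,M\rangle$ depends on the inner layers only through $G$. Thus
$$\tfrac d{dt}\big(W_j^\top W_j-W_{j+1}W_{j+1}^\top\big)=O(\beta),$$
and $GG^\top=(W_1W_1^\top)^N+o_\beta(1)$. A first-exit argument now keeps the flow in a compact set of regular points for as long as $x_1$ is bounded below.

Write an SVD as $G=\sum_iw_i'p_iq_i^\top$, with $w_i'=w_i+o_\beta(1)$ increasing. Then $M$ is a sum of rank-one matrices of norms $t_i=w_i'|up_i||vq_i|$, and $E\ge\sum_iw_i't_i$. By best low-rank approximation in nuclear norm, $\sum_{i>k}t_i\ge\sum_{i>k}s_i$ for every $k\ge0$. Summation by parts gives (5).

*Step 3: stationarity.* Along a sequence defining a limit state, (9) gives $\beta(\dot u,\dot v)\to0$. The multipliers are bounded by regularity and compactness. In the limit, (3) gives
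$$Zv=uG,\qquad Z^\top u=vG^\top .$$
Hence $H:=u^\top Zv=u^\top uG=Gv^\top v$. In particular $u^\top u$ commutes with $GG^\top$. We can therefore choose the SVD $G=\sum_i w_ip_iq_i^\top$ so that $u^\top up_i=a_ip_i$, and then $v^\top vq_i=a_iq_i$.

Put $\hat s_i=w_ia_i$. For $a_i>0$, the vectors $up_i/\sqrt{a_i}$ and $vq_i/\sqrt{a_i}$ are singular vectors of $M$ with singular value $\hat s_i$. They satisfy (4) with weight $w_i$. Moreover $E=\sum_iw_i\hat s_i$ and $H=\sum_i\hat s_ip_iq_i^\top$.

*Step 4: velocity.* The limiting gradient of $E-\langle Z,M\rangle$ in $G$ is $u^\top uG+Gv^\top v-u^\top Zv=H$. Thus
$$\dot W_j=-(W_1\cdots W_{j-1})^\top H(W_{j+1}\cdots W_N)^\top .$$
The inner layers are exactly balanced in the limit, so
$$|\dot W_j|^2=\operatorname{tr}\big[H^\top(GG^\top)^{(j-1)/N}H(G^\top G)^{(N-j)/N}\big]=\sum_ix_i^{2N-2}\hat s_i^2 .$$
This gives the bound on $D$.

Also $\dot W_1W_1^\top+W_1\dot W_1^\top=-2\sum_iw_i\hat s_ip_ip_i^\top$. Before passing to the limit, the derivatives of the sorted eigenvalues $x_i^2$ are the diagonal entries of $\frac d{dt}(W_1W_1^\top)$ in a suitable eigenbasis. Along a subsequence these bases converge to an eigenbasis $(p_i')$ of the limit. This yields (6) with $\bar s_i=\sum_k\langle p_i',p_k\rangle^2\hat s_k$. ∎

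### A.3 A dissipation inequality

Let $s'=(s_1',\dots,s_r',0,\dots,0)$ be a bounded reference vector with $s_i'-s_{i+1}'\ge c$ for $i\le r$. Put $\Theta(s')=\sum_i(\dot x_i+x_i^{N-1}s_i')^2$.

**Lemma 6.** *Every limit state with weights in $[c,2]$ satisfies*
$$-D-\sum_is_i'\dot w_i\le-\tfrac12\Theta(s')+C\sum_{i\le r}(s_i'-s_i)_+ .$$
*There is $c_3>0$ such that, if the state is unmatched and $|s-s'|\le c_3$, the left side is at most $-\frac14\Theta(s')-c_3$.*

*Proof.* By (6) and Jensen's inequality, $D\ge N\sum_ix_i^{2N-2}\hat s_i^2\ge N|\dot x|^2$. Expanding $\Theta$ therefore bounds the left side by
$$-\tfrac N2\Theta(s')+\tfrac N2\sum_ix_i^{2N-2}(s_i'^2-\hat s_i^2).$$
Since $x$ is increasing, replacing $\hat s$ by $s$ can only increase this expression. This proves the first claim.

If the state is unmatched, let $i\le r$ be the first index with $\hat s_i\ne s_i$. Then
$$\sum_{k\le i}\bar s_k\le\sum_{k\le i}\hat s_k\le\sum_{k\le i}s_k-(s_i-s_{i+1}).$$
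For small $|s-s'|$, this bounds $\Theta(s')$ below by a constant, and the second claim follows. ∎

**Transfer to small $\beta$.** By (9), $-D+\frac14\Theta+C|\dot x|\to-\infty$ as $D\to\infty$. Inequalities like those of Lemma 6, with coefficient at most $\frac14$ in front of $\Theta$, thus hold automatically when $D$ is large. When $D$ is bounded, compactness applies. Consequently, if such an inequality holds in all limit states of a closed region, then for small $\beta$ it holds at almost every time spent in that region, up to any prescribed positive slack.

## B Gaussian sensing gives uniform estimates

Fix $(\rho,\nu)$. Each lemma below says that countably many error quantities tend to zero in probability. The proofs give slightly more. For each error quantity and each tolerance, the quantity is below that tolerance with high probability whenever the limiting ratios lie in a small enough neighborhood of $(\rho,\nu)$.

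A deterministic sequence of instances is *typical* if its ratios tend to $(\rho,\nu)$, $d_2\to\infty$, the almost-sure properties in (X2) and (X3) hold, and all these error quantities tend to zero. The symbol $o(1)$ refers to such a sequence. The limit $\beta\to0$ is always taken first.

### B.1 Basic bounds

**Lemma 7.** *We have $\|S_L-I\|+\|S_R-I\|\to0$ and $c|\mu|\le\|\mathcal A^*\mu\|\le C|\mu|$ for all $\mu$. Hence, uniformly,*
$$\|\mathcal B^*\mu-\mathcal A^*\mu\|=o(|\mu|),\qquad|\mathcal BX-\mathcal AX|=o(\|X\|_*),\qquad\|\widetilde M_\star-M_\star\|_*\to0 .$$
*If $\rho=0$ and $k>\nu$ is a fixed integer, then uniformly over unit $\mu$ and nonzero $Q\succeq0$ with $\|Q\|\le\operatorname{tr}Q/k$,*
$$\Big|\frac{|\mathcal A^*(\mu)Q^{1/2}|}{\sqrt{\operatorname{tr}Q}}-1\Big|\le\sqrt{\nu/k}+o(1). \tag{10}$$

*Proof.* The singular-value bound in (X4) gives the statements on $S_L$ and $S_R$. It also gives the lower bound, through $\|\mathcal A^*\mu\|\ge|\mathcal A^*\mu|/\sqrt{d_2}$. The upper bound follows from a union bound over nets of the three unit spheres.

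A matrix $Q$ as in (10) is $\operatorname{tr}Q/k$ times a convex combination of rank-$k$ projections. So it suffices to treat $Q=OO^\top$ with $O^\top O=I_k$. For fixed $O$, the map $\mu\mapsto\mathcal A^*(\mu)O$ is a $kd_1\times n$ Gaussian matrix. Its singular values are within $\sqrt{n/d_1}+t$ of $\sqrt k$, except with probability $2e^{-t^2d_1/2}$. A $t$-net for $O$ has at most $(C/t)^{kd_2}$ elements, so a union bound applies once $d_2/d_1$ is small. ∎

### B.2 Feasible matrices in the tall regime

Put $\Sigma=M_\star^\top M_\star$ and $\Sigma_\tau=(\Sigma+\tau^2I)^{1/2}$.

**Lemma 8.** *Let $\rho=0$ and fix $B$. Uniformly over feasible $M$ with $\|M\|_*\le B$, the number $\tau=|\Delta|/\sqrt\nu$ satisfies*
$$\nu\tau^2+|M|^2+|M_\star|^2\le2\|M\Sigma_\tau\|_*+o(1). \tag{11}$$

*Proof.* By Lemma 7 we may work without whitening. Fix $\delta>0$, and let $\mathcal S$ be the deterministic set of matrices of nuclear norm at most $B$ that violate the inequality by at least $\delta$. It does not contain $M_\star$.

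Let $Y$ have independent $N(0,1/d_1)$ entries. Both $\|Y^\top Y-I\|$ and $\|Y^\top M_\star\|$ are $O(\sqrt{d_2/d_1})+o(1)$. So the positive polar factor of $M_\star+\tau Y$ is $\Sigma_\tau+o(1)$ in operator norm, uniformly for bounded $\tau$. For $M\in\mathcal S$,
$$\tau\langle Y,\Delta\rangle\le\|M\Sigma_\tau\|_*-\langle M_\star,M\rangle+o(1)\le\nu\tau^2-\delta/2+o(1),$$
where we used $2\langle M_\star,M\rangle=|M|^2+|M_\star|^2-\nu\tau^2$. Since $\tau$ is bounded, $\sup_{\mathcal S}\langle Y,\Delta/|\Delta|\rangle\le\sqrt\nu-c\delta$ with high probability. By Gaussian concentration, its expectation obeys the same bound up to $o(1)$. Gordon's inequality (X4) shows that $\mathcal A\Delta\ne0$ on $\mathcal S$. ∎

For $Q\succeq0$, define $\mathcal K(Q)\mu=\mathcal B(\mathcal B^*(\mu)Q)$. With $\bar y=\mathcal AM_\star$, put
$$\varphi(Q)=\langle\bar y,\mathcal K(Q)^{-1}\bar y\rangle,\qquad Z_Q=\mathcal B^*\mathcal K(Q)^{-1}\bar y .$$
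Let $k_0=\lceil16\nu\rceil$. Let $\mathcal Q(B)$ consist of those $Q$ with $\operatorname{tr}Q\le B$ that dominate some $Q'\succeq0$ with $\operatorname{tr}Q'\ge1/B$ and $\|Q'\|\le\operatorname{tr}Q'/k_0$. For such $Q$, define $\kappa>0$, $R$ and $\theta>0$ by
$$R=(Q+\kappa I)^{-1},\qquad\operatorname{tr}(QR)=\nu,\qquad\theta^2=\frac{\kappa\operatorname{tr}(\Sigma R^2)}{\operatorname{tr}(QR^2)}. \tag{12}$$
Then $1/(Bk_0)\le\kappa\le B/\nu$ and $\operatorname{tr}(QR^2)\ge\nu/(B+\kappa)$. So $\theta$ is bounded above and below in terms of $B$.

**Lemma 9.** *Let $\rho=0$ and fix $B$. Uniformly over $\mathcal Q(B)$, we have $\mathcal K(Q)\succeq I/(2B)$ and*
$$\varphi(Q)=\operatorname{tr}(\Sigma R)+o(1),\qquad\|Z_Q^\top Z_Q-R(\Sigma+\theta^2I)R\|\to0 .$$

*Proof.* The lower bound follows from (10). By Lemma 7, we may then replace $\mathcal B$ by $\mathcal A$.

*Step 1: bounded rank with a ridge.* We use the usual resolvent computation (Bai & Silverstein, 2010). Fix $a>0$ and $Q_1\succeq0$ of bounded rank and trace. Let $\Omega=(\mathcal K(Q_1)+aI)^{-1}$. In a basis diagonalizing $X\mapsto XQ_1$, we have $\mathcal K(Q_1)=\sum_lq_lb_lb_l^\top$ and $\bar y=\sum_lm_lb_l$, with independent $b_l\sim N(0,I_n/d_1)$.

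By sign symmetry, $\mathbb E\langle\bar y,\Omega\bar y\rangle=\sum_lm_l^2\,\mathbb E\,b_l^\top\Omega b_l$. Only $O(d_1)$ columns affect $\Omega$, and each changes its trace by at most $1/a$. Thus $\operatorname{tr}\Omega/d_1$ concentrates around its mean $\vartheta$. The Sherman–Morrison formula gives
$$\mathbb E\,b_l^\top\Omega b_l=\frac{\vartheta}{1+q_l\vartheta}+o(1).$$
The identity $n=\operatorname{tr}[\Omega(\mathcal K(Q_1)+aI)]$ then shows that $1/\vartheta=\kappa_1+o(1)$, where
$$\operatorname{tr}\big[Q_1(Q_1+\kappa_1I)^{-1}\big]+a/\kappa_1=\nu .$$
So the mean of $\langle\bar y,\Omega\bar y\rangle$ is $\operatorname{tr}[\Sigma(Q_1+\kappa_1I)^{-1}]+o(1)$.

This random variable depends on an $n\times O(d_1)$ block of $\mathcal A$. It is Lipschitz on the convex set where that block has bounded operator norm. Deviations of fixed size therefore have probability at most $e^{-cd_1}$. Both expressions are Lipschitz in $(Q_1,a)$ for $a$ in a compact subset of $(0,\infty)$, and these parameters have nets of size $e^{Cd_2}$. The approximation is thus uniform.

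*Step 2: general $Q$.* Let $k$ be large and even, and let $Q_1$ keep the top $k^2$ eigenvalues of $Q$. Put $Q_2=Q-Q_1+BI/(kd_2)$ and $a=\operatorname{tr}Q_2\in[B/k,2B]$. Then $\|Q_2\|\le2a/k$. By (10),
$$\|\mathcal K(Q)-\mathcal K(Q_1)-aI\|\le Ck^{-1/2}+o(1).$$
The equations defining $\kappa$ and $\kappa_1$ differ by $O(1/k)$ near $\kappa$, with derivatives bounded away from zero. Hence $\kappa_1=\kappa+O(1/k)$. Letting $k\to\infty$ proves the estimate on $\varphi$.

*Step 3: gradients.* The gradient of $\varphi$ is $-Z_Q^\top Z_Q$. Differentiating (12) gives $d\kappa=\kappa\operatorname{tr}(R^2dQ)/\operatorname{tr}(QR^2)$. So the gradient of $\operatorname{tr}(\Sigma R)$ is $-R(\Sigma+\theta^2I)R$. Along $Q+hff^\top\in\mathcal Q(B+1)$, with $|f|=1$ and $0\le h\le1$, both functions have second derivatives bounded in terms of $B$. Their derivatives at $h=0$ thus differ by at most $Ch+o(1)/h$, uniformly in $f$. ∎

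### B.3 The least-squares certificate

Let $\mathcal T$ be the rank-$r$ tangent space at $M_\star$. Let $P_U^\perp$ and $P_V^\perp$ project away from $U_\star$ and $V_\star$, and write
$$X_{11}=U_\star^\top XV_\star,\quad X_{21}=P_U^\perp XV_\star,\quad X_{12}=U_\star^\top XP_V^\perp,\quad X_\perp=P_U^\perp XP_V^\perp,\quad X_{\mathcal T}=X-X_\perp .$$
Let $\mathcal A_{\mathcal T}$ be the restriction of $\mathcal A$ to $\mathcal T$, and let $\mathcal N=(\operatorname{range}\mathcal A_{\mathcal T})^\perp$.

Assume $\nu>\nu_{\rm dof}$, fix positive $w_1^\circ,\dots,w_r^\circ$, and put $Y^\circ=U_\star\operatorname{diag}(w_i^\circ)V_\star^\top$. Following the certificate of Candès & Recht (2013), define
$$\lambda^\circ=\mathcal A_{\mathcal T}(\mathcal A_{\mathcal T}^*\mathcal A_{\mathcal T})^{-1}Y^\circ,\qquad Z^\circ=\mathcal A^*\lambda^\circ=Y^\circ+Z_\perp^\circ,\qquad\Delta^\circ=-\frac{(\mathcal A_{\mathcal T}^*\mathcal A_{\mathcal T})^{-1}Y^\circ}{|\lambda^\circ|^2}.$$
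Put $b_0=|Y^\circ|(1+\sqrt\rho)/\sqrt{\nu-\nu_{\rm dof}}$. In Cases I and II, $b_0=1$.

**Lemma 10.** *(a) We have $\|(\mathcal A_{\mathcal T}^*\mathcal A_{\mathcal T})^{-1}\|\le C$, $|\lambda^\circ|\to b_0/(1+\sqrt\rho)$ and $\|Z_\perp^\circ\|\to b_0$.*

*(b) We have $\Delta_{11}^\circ\to-\operatorname{diag}(w_i^\circ)/|Y^\circ|^2$, $|\Delta_{21}^\circ|\ge c$, and*
$$|(Z_\perp^\circ)^\top\Delta_{21}^\circ|\le\big(\tfrac12b_0+o(1)\big)|\Delta_{21}^\circ|,\qquad\langle Z^\circ,\Delta_{21}^\circ\Lambda^{-1}\Delta_{12}^\circ\rangle\to0 .$$

*(c) For small rational $\gamma>0$, let $\mathcal L$ and $\mathcal R$ be spanned by the top $\min(\lfloor\gamma d_1\rfloor,d_2-r)$ left and right singular vectors of $Z_\perp^\circ$. The remaining singular values are at most $b_0-c(\gamma)$. If $\Pi$ projects onto $\mathcal N$ or onto $(\lambda^\circ)^\perp$, then*
$$\Big||\Pi\mathcal AX|-\sqrt{\operatorname{rank}\Pi/d_1}\,|X|\Big|\le C\sqrt\gamma\,\|X\|_*\qquad\text{for all }X\in\mathcal L\otimes\mathcal R. \tag{13}$$
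*Finally, $|\mathcal A^*(\mu)Q^{1/2}|^2\ge\frac12|\mu|^2\operatorname{tr}Q$ for all $\mu\in\mathcal N$ and all $Q\succeq0$ supported on $\mathcal R$ with $\|Q\|\le\operatorname{tr}Q/k_0$.*

*Proof.* We have $\dim\mathcal T/d_1\to\nu_{\rm dof}$. The inverse-Wishart formula gives $|\lambda^\circ|^2\to|Y^\circ|^2/(\nu-\nu_{\rm dof})$. Given $\mathcal A_{\mathcal T}$, the matrix $Z_\perp^\circ$ is Gaussian on $\mathcal T^\perp$ with entry variance $|\lambda^\circ|^2/d_1$. Part (a) follows from (X4).

The matrix $\Delta^\circ$ minimizes $|\mathcal A_{\mathcal T}X|$ subject to $\langle Y^\circ,X\rangle=-1$. Thus $\Delta^\circ+Y^\circ/|Y^\circ|^2$ is the least-squares coefficient of an independent Gaussian vector. Its direction is uniform in $\mathcal T\cap(Y^\circ)^\perp$, and its squared norm tends to $|Y^\circ|^{-2}\nu_{\rm dof}/(\nu-\nu_{\rm dof})$. The $11$ block receives a vanishing share of this mass, and the $21$ block a share tending to $1/(1+\rho)$. The other claims in (b) follow by conditioning on $\mathcal A_{\mathcal T}$, since $\sqrt\rho/(1+\sqrt\rho)\le\frac12$.

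The spectral gap in (c) follows from the Marchenko–Pastur law if $\rho>0$. If $d_2/d_1<\gamma$, no nonzero singular value remains. Given $\mathcal A_{\mathcal T}$ and $Z^\circ$, the rows of $\mathcal A|_{\mathcal T^\perp}$ orthogonal to $\lambda^\circ$ are still independent Gaussians. The nuclear-norm ball of $\mathcal L\otimes\mathcal R$ has Gaussian width at most $2\sqrt{\gamma d_1}$, so matrix deviation gives (13). The last claim follows from the proof of (10), with $\mathcal R$ as the narrow side. ∎

## C Stationary points near the target have a gap in energy

Lemmas 7 and 10(a) give, for $\Delta\in\ker\mathcal B$,
$$\|\Delta\|_*\le C\|\Delta_\perp\|_*,\qquad\langle Y^\circ,\Delta\rangle=-\langle Z_\perp^\circ,\Delta_\perp\rangle+o(\|\Delta\|_*). \tag{14}$$
The $\sigma_i$ are simple. First-order perturbation of the SVD therefore gives $s_i-\tilde\sigma_i\approx(\Delta_{11})_{ii}$ for $i\le r$, and $\sum_{j>r}s_je_jf_j^\top\approx\Delta_\perp$ in nuclear norm. Both errors are $o(\|\Delta\|_*)+O(\|\Delta\|_*^2)$, the first term coming from whitening. With $w_j^\circ=1$ for $j>r$, we obtain
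$$\sum_jw_j^\circ(s_j-\tilde\sigma_j)=\|\Delta_\perp\|_*-\langle Z_\perp^\circ,\Delta_\perp\rangle+o(\|\Delta\|_*)+O(\|\Delta\|_*^2). \tag{15}$$
If all $w_j^\circ=1$, convexity gives the lower bound in (15) without the quadratic term.

For the rest of this section, $b_0=1$.

### C.1 Nearly neutral directions are rigid

**Lemma 11.** *Let $\Delta\in\ker\mathcal B$, and let $X=\sum_jp_je_jf_j^\top$ be an SVD with $\sum_jp_j=1$. Suppose that $\|\Delta_\perp-X\|_*\to0$ and $\langle Z_\perp^\circ,X\rangle\to1$. Then*
$$|\Delta_{\mathcal T}-\Delta^\circ|\to0,\qquad\sum_jp_j|Z_\perp^\circ f_j-e_j|^2\to0,$$
*and eventually $\sum_jp_j|\mathcal A^*(\mu)f_j|^2\ge c|\mu|^2$ for all $\mu\in\mathcal N$.*

*Proof.* The second limit follows by expanding the square, and the same holds for $(Z_\perp^\circ)^\top e_j-f_j$. The spectral gap in Lemma 10(c) then gives, for each fixed $\gamma$,
$$\sum_jp_j\big(|P_{\mathcal L}^\perp e_j|^2+|P_{\mathcal R}^\perp f_j|^2\big)\to0. \tag{16}$$
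Hence $\|X-P_{\mathcal L}XP_{\mathcal R}\|_*\to0$.

Since $\mathcal A\Delta\to0$ and $P_{\mathcal N}\mathcal A_{\mathcal T}=0$, we have $P_{\mathcal N}\mathcal AX\to0$. By (13), $|X|\le C\sqrt\gamma+o(1)$ for every $\gamma$, so $|X|\to0$. Applying (13) with the other projection shows that $\mathcal AX$ is asymptotically parallel to $\lambda^\circ$. As $\langle\lambda^\circ,\mathcal AX\rangle\to1$,
$$\mathcal A\Delta_{\mathcal T}=-\mathcal AX+o(1)=-\lambda^\circ/|\lambda^\circ|^2+o(1)=\mathcal A\Delta^\circ+o(1).$$
This proves the first limit.

The matrix $Q=\sum_jp_jP_{\mathcal R}f_jf_j^\top P_{\mathcal R}$ has trace tending to one and norm at most $|X|\to0$. The last claim of Lemma 10(c), together with (16), completes the proof. ∎

**Lemma 12.** *In Case I, every sequence of feasible matrices with $\|M\|_*\le\|M_\star\|_*+o(1)$ satisfies $\|\Delta\|_*\to0$.*

*Proof.* We have $\|Z^\circ\|\to1$ and $\langle Z^\circ,M\rangle=\|M_\star\|_*+o(1)\ge\|M\|_*-o(1)$. Expanding squares as above gives $\|Z^\circ(Z^\circ)^\top M-M\|_*\to0$. The $21$ block of this relation is
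$$Z_\perp^\circ(Z_\perp^\circ)^\top\Delta_{21}-\Delta_{21}\to0. \tag{17}$$
Also $\|M\|_*\ge\langle Y^\circ,M\rangle+\|M_\perp\|_*$, so $\langle Z_\perp^\circ,\Delta_\perp\rangle\ge\|\Delta_\perp\|_*-o(1)$.

Suppose $\|\Delta_\perp\|_*\ge c$ along a subsequence. Lemma 11 gives $\Delta_{21}=\|\Delta_\perp\|_*\Delta_{21}^\circ+o(1)$, and (17) then contradicts Lemma 10(b). Hence $\|\Delta_\perp\|_*\to0$, and (14) applies. ∎

### C.2 Proof of Proposition 5

Suppose the statement fails. Along a subsequence we then have counterexamples with $c_2\to0$. Thus $\|\Delta\|_*\to0$, $\hat w_j-w_j^\circ\to0$ uniformly, and $\hat g\le o(\|\Delta\|_*)$. We show that they eventually satisfy (ii).

*Step 1: the direction of the error.* Put $\ell=\sum_{j>r}s_j\asymp\|\Delta\|_*$ and $X=\ell^{-1}\sum_{j>r}s_je_jf_j^\top$. By (15), $\hat g/\ell=1-\langle Z_\perp^\circ,X\rangle+o(1)$. So $\langle Z_\perp^\circ,X\rangle\to1$, and Lemma 11 gives
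$$\Delta_{\mathcal T}=\ell\Delta^\circ+o(\ell). \tag{18}$$
By Lemma 10(b), $s_i\le\tilde\sigma_i-c\ell$ for $i\le r$. It remains to prove that $\hat g<0$.

*Step 2: the multiplier.* Write $Z=\mathcal B^*\lambda$ and $\lambda-\lambda^\circ=\mu+\mu'$, with $\mu\in\mathcal N$ and $\mu'\perp\mathcal N$. The equations (4) for $j\le r$ give $(\mathcal A^*\lambda)_{\mathcal T}=Y^\circ+o(1+|\lambda|)$. Hence $|\mu'|=o(1+|\lambda|)$.

For $j>r$ we have $|V_\star^\top f_j|\to0$ uniformly. The remaining equations (4) and Lemma 11 therefore give
$$\sum_{j>r}\frac{s_j}\ell|\mathcal A^*(\lambda-\lambda^\circ)f_j|^2=o\big((1+|\lambda|)^2\big).$$
The last claim of Lemma 11 now gives $|\mu|=o(1+|\lambda|)$. Hence $\lambda-\lambda^\circ\to0$ and $\|Z-Z^\circ\|\to0$.

*Step 3: the second-order term.* By (4) and feasibility, $\sum_j\hat w_js_j=\langle Z,M\rangle=\langle Z,\widetilde M_\star\rangle$. Let $P_e^\perp$ and $P_f^\perp$ project away from the top $r$ singular vectors of $M$. We obtain the exact identity
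$$\hat g=\sum_{i\le r}\hat w_i\big(e_i^\top\widetilde M_\star f_i-\tilde\sigma_i\big)+\langle Z,P_e^\perp\widetilde M_\star P_f^\perp\rangle. \tag{19}$$
First-order perturbation of the singular subspaces and (18) give
$$P_e^\perp\widetilde M_\star P_f^\perp=\ell^2\Delta_{21}^\circ\Lambda^{-1}\Delta_{12}^\circ+o(\ell^2)$$
in nuclear norm. By Step 2 and Lemma 10(b), the last term of (19) is $o(\ell^2)$.

Let $\tilde u_k,\tilde v_k$ be the singular vectors of $\widetilde M_\star$. The off-diagonal entries of $\Delta_{11}$ are $o(\ell)$. Hence $\langle e_i,\tilde u_k\rangle$ and $\langle f_i,\tilde v_k\rangle$ are $o(\ell)$ for distinct $i,k\le r$. The part of $e_i$ orthogonal to all the $\tilde u_k$ has norm $\ell|\Delta_{21,i}^\circ|/\sigma_i+o(\ell)$, where $\Delta_{21,i}^\circ$ is the $i$th column of $\Delta_{21}^\circ$. Therefore
$$e_i^\top\widetilde M_\star f_i\le\tilde\sigma_i-\frac{\ell^2|\Delta_{21,i}^\circ|^2}{2\sigma_i}+o(\ell^2).$$
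Since $|\Delta_{21}^\circ|\ge c$, (19) gives $\hat g\le-c\ell^2<0$. ∎

## D The weights reach the recovery boundary

### D.1 Proof of Proposition 4 in Case I

Take $I=[0,2T]$ and $I'=[T,2T]$, with $T$ small. By (9), $|x(t)-\mathbf 1|^2\le2t\int_0^tD+o_\beta(1)$, so the weights stay near one. By (5), $E(t)\ge w_1m_0-o_\beta(1)$. Hence $\int_0^tD\le C|x(t)-\mathbf 1|+o_\beta(1)$. Together these bounds give $|x-\mathbf 1|\le CT$ on $I$.

It follows that $\|M\|_*\le\|M_\star\|_*+CT+o(1)$. For any $\omega'>0$, Lemma 12 gives $\|\Delta\|_*\le\omega'$ on $I$ once $T$ is small.

We have $g(0)\le o_\beta(1)$ because $m_0\le\|\widetilde M_\star\|_*$. The convex form of (15) gives $\sum_j(s_j-\tilde\sigma_j)\ge-o(1)\|\Delta\|_*$. With (5), this yields $g\ge-CT\omega'$ on $I$.

Lemma 6 with $s'=\tilde\sigma$ gives $\dot g\le-\frac14\Theta(\tilde\sigma)+C\omega'$. Integrating, $\int_I\Theta(\tilde\sigma)\le CT\omega'$. By Cauchy–Schwarz,
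$$|x(t)-\mathbf 1+t\tilde\sigma|\le CT(\sqrt{\omega'}+T)\qquad(t\in I).$$
All the assertions follow by taking $\omega'$ and then $T$ small. ∎

### D.2 The predicted path in Case II

Put $\psi(\tau)=\sum_{i\le r}w_i\tau/\zeta_i(\tau)$. Then
$$2\partial_\tau F(w,\tau)=2\psi(\tau)+\nu-r-\sum_{i\le r}w_i^2. \tag{20}$$
For weights in $[c,3/2]$, the function $F$ is coercive in $\tau$ and strongly convex on bounded intervals. Hence $\tau^\circ$ and $s^\circ=\nabla\bar F$ are Lipschitz there.

If all $w_i\le1$ and $\tau^\circ>0$, then (20) gives $\tau^\circ/\zeta_1(\tau^\circ)\le\frac12$. So $\tau^\circ$ is bounded and $c\le s_i^\circ\le C$ for $i\le r$. For $N\ge2$, the coordinates $x_i^\circ$ with $i\le r$ therefore stay positive and decrease to zero. For $N=r=1$, the single coordinate decreases through $\sqrt{\nu-1}$. In both cases $t_*$ exists, and the path stays positive slightly beyond it.

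The order $x_1^\circ\le\dots\le x_r^\circ$ is preserved, since $x_i^\circ=x_{i+1}^\circ$ implies $\dot x_i^\circ<\dot x_{i+1}^\circ$. Thus $s_i^\circ-s_{i+1}^\circ\ge c$ for $i\le r$ along the path.

Below, $x$ ranges over a small fixed Euclidean neighborhood of this path, and $E\le E(0)$. By (5), $\|M\|_*$ and $\tau=|\Delta|/\sqrt\nu$ are then bounded.

### D.3 A small excess energy controls the spectrum

Put $z^2=\sum_{j>r}(1-w_j)^2$ and $\Xi=\sum_is_i\zeta_i(\tau)-\|M\Sigma_\tau\|_*$. Horn's inequality gives $\Xi\ge0$. We combine (5) with (11) and complete squares, using $s_j^2/2-\tau(1-w_j)s_j\ge s_j^2/4-\tau^2(1-w_j)^2$ for $j>r$. The result is
$$\tau\big[E-F(w,\tau)+\tau z^2\big]\ge\frac12\sum_{i\le r}\big(s_i-\zeta_i(\tau)+\tau w_i\big)^2+\frac14\sum_{j>r}s_j^2+\Xi-o(1). \tag{21}$$
The bracket is also at least $-C\tau-o(1)$, by (5) alone. It is therefore at least $-o(1)$, uniformly in $\tau$.

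Let $C_0-1$ be an upper bound for $\tau$, and fix a small $\delta>0$. Define the *excess energy*
$$\chi=E-\bar F(w)+C_0z^2+\delta .$$
By (21) and strong convexity, far enough along the sequence,
$$\chi\ge c(\tau-\tau^\circ)^2+z^2+\delta/2,\qquad\tfrac14\sum_{j>r}s_j^2+\Xi\le\tau\chi+o(1),\qquad|s-s^\circ|^2\le C\chi. \tag{22}$$
Here and below, $c$ and $C$ do not depend on $\delta$.

The last bound is of order $\sqrt\chi$, which is too weak for Gronwall's inequality. At stationary points it can be improved on one side, and this is the side that Lemma 6 needs.

**Lemma 13.** *There are $\chi_0,C>0$ such that, for each fixed $\delta$ and far enough along a typical sequence, every matched limit state with $\chi\le\chi_0$ satisfies $s_i\ge s_i^\circ-C\chi$ for all $i\le r$.*

*Proof.* Let $K$ be a large constant, chosen below. If $\tau\le K\chi$, then $s_i\ge\sigma_i-C\chi$. Also $s_i^\circ\le\sigma_i+C(\tau^\circ)^2\le\sigma_i+C\chi$ by (22), and we are done. Assume from now on that $\tau>K\chi$.

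*Step 1: the tail is spread out.* Put $\ell=\sum_{j>r}s_j$. From (11) and $2s_i\zeta_i-s_i^2\le\zeta_i^2$ we get $\nu\tau^2\le r\tau^2+2\tau\ell+o(1)$. So $\ell\ge c\tau$. By (22),
$$\sum_{j>r}s_j^2\le5\tau\chi\le5\tau^2/K .$$
Let $Q=\sum_j(s_j/\hat w_j)f_jf_j^\top$. Its part with $j>r$ has trace at least $c\tau$ and norm at most $C\tau/\sqrt K$. For $K$ large, $Q$ thus lies in some $\mathcal Q(B)$ with $B$ depending only on $\delta$. By (4), $M=ZQ$, so $Z=Z_Q$. Let $\kappa$ and $\theta$ be given by (12).

*Step 2: the singular vectors align with the target.* We have $Z^\top Zf_j=\hat w_j^2f_j$. Lemma 9 gives, uniformly over indices with $s_j>0$,
$$(\Sigma+\theta^2I)f_j=(s_j+\kappa\hat w_j)^2f_j+o(1).$$
Each $f_j$ is therefore within $o(1)$ of an eigenspace of $\Sigma$. Call its eigenvalue $\sigma_{(j)}^2$. By orthogonality, each nonzero eigenvalue occurs at most once.

Since $\|M\Sigma_\tau\|_*\le\sum_js_j|\Sigma_\tau f_j|$,
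$$\Xi\ge\sum_js_j\Big(\zeta_j(\tau)-\sqrt{\sigma_{(j)}^2+\tau^2}\Big)-o(1).$$
All partial sums of the terms in parentheses are nonnegative. If $i\le r$ were the first index with $\sigma_{(i)}\ne\sigma_i$, the $i$th partial sum would be at least $c$. Since $s_i-s_{i+1}\ge c$, summation by parts would give $\Xi\ge c$. This contradicts (22) for small $\chi_0$. Hence
$$s_i+\kappa w_i=\zeta_i(\theta)+o(1)\quad(i\le r),\qquad s_j+\kappa\hat w_j=\theta+o(1)\quad(j>r,\ s_j>0). \tag{23}$$

*Step 3: scalar equations.* Put $h_j=s_j/(s_j+\kappa\hat w_j)$ and $b=\kappa/\theta$. The equations (12) become
$$\sum_jh_j=\nu,\qquad\theta^2\sum_jh_j(1-h_j)=\sum_{i\le r}\sigma_i^2(1-h_i)^2+o(1). \tag{24}$$
By (23), up to $o(1)$, we have $1-h_i=b\theta w_i/\zeta_i(\theta)$ for $i\le r$, and $1-h_j=b\hat w_j$ for $j>r$ with $s_j>0$. Define
$$a_0=\sum_{j>r}h_j,\qquad a_1=\sum_{j>r}h_j(1-\hat w_j),\qquad a_2=\sum_{j>r}h_j^2 .$$
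Then $a_0\in[\nu-r,\nu]$ and $|a_1|\le z\sqrt{a_2}$. So $a_0-a_1\in[c,C]$ for small $\chi_0$. Since $\theta a_0=\ell+o(1)$, we have $c\tau\le\theta\le C$. Step 1 then gives $\theta a_2\le C\chi$.

Summing $h_j(1-h_j)$ over $j>r$ gives $a_0-a_2=b(a_0-a_1)+o(1)$. Therefore
$$b-1=\frac{a_1-a_2}{a_0-a_1}+o(1),\qquad|\kappa-\theta|=\theta|b-1|\le C\chi. \tag{25}$$
For $i\le r$, direct substitution gives
$$\theta^2h_i(1-h_i)-\sigma_i^2(1-h_i)^2=b\theta^2\Big(\frac{\theta w_i}{\zeta_i(\theta)}-bw_i^2\Big)+o(1).$$
So the two equations (24) read, up to $o(1)$,
$$a_0=\nu-r+b\psi(\theta),\qquad a_0-a_1+\psi(\theta)=b\sum_{i\le r}w_i^2 .$$
Eliminating $a_0$ and using (20),
$$2\partial_\tau F(w,\theta)=(1-b)\psi(\theta)+\Big[(b-1)\sum_{i\le r}w_i^2+a_1\Big]+o(1).$$
The first term is $O(\chi)$ by (25), because $\psi(\theta)\le C\theta$. Up to $o(1)$, the bracket is at most $Cz\sqrt{a_2}-ca_2\le Cz^2$, and at least $-C(a_2+z^2)$. Strong convexity now gives
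$$\theta\le\tau^\circ+C\chi,\qquad\tau^\circ\le\theta+C(a_2+\chi). \tag{26}$$

*Step 4: conclusion.* We claim that $(\tau^\circ)^2-\theta^2\le C\chi$. If $\tau^\circ\le2\tau$, then $\tau^\circ\le C\theta$, and (26) bounds the difference by $C\theta(a_2+\chi)\le C\chi$. Otherwise $(\tau^\circ)^2\le4(\tau^\circ-\tau)^2\le C\chi$ by (22).

Thus $\zeta_i(\theta)\ge\zeta_i(\tau^\circ)-C\chi$ for $i\le r$. Moreover $\kappa\le\tau^\circ+C\chi$ by (25) and (26). Substituting both bounds in (23) proves the lemma. ∎

### D.4 Proof of Proposition 4 in Case II

*Step 1: the initial excess is small.* Let $\tau_0=\tau^\circ(\mathbf 1)$, which is positive because $\nu<2r$. In this step write $\zeta_i=\zeta_i(\tau_0)$. Let $Q$ have eigenvalue $\zeta_i-\tau_0$ on the $i$th column of $V_\star$. On the orthogonal complement, let it be a multiple of the identity with trace $\tau_0(\nu-r+\sum_{i\le r}\tau_0/\zeta_i)$. Then $\kappa\to\tau_0$ in (12). The matrix $Z_QQ$ is feasible, so Lemma 9 gives
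$$m_0\le\tfrac12\big(\varphi(Q)+\operatorname{tr}Q\big)=\sum_{i\le r}\zeta_i+\tfrac12\tau_0(\nu-2r)+o(1)=\bar F(\mathbf 1)+o(1). \tag{27}$$
Hence $\chi(0)\le2\delta$.

*Step 2: the flow tracks the predicted path.* Write $\Theta=\Theta(s^\circ(w))$. Since $\sum_{j>r}\dot x_j^2\le\Theta$,
$$\dot\chi\le-D-\sum_is_i^\circ\dot w_i+Cz\sqrt\Theta .$$
Take $\chi_0$ small enough that (22) gives $|s-s^\circ|\le c_3$. In matched limit states we apply Lemmas 6 and 13. In unmatched ones we apply the second part of Lemma 6. Using $z^2\le\chi$ and transferring with slack $\delta$, we get
$$\dot\chi\le-\tfrac18\Theta+C\chi$$
for almost every time at which $\chi\le\chi_0$ and $x$ is near the predicted path.

Gronwall's inequality gives $\chi\le C\delta$ and $\int\Theta\le C\delta$. The vector field in (8) is Lipschitz, so a second application gives $|x-x^\circ|\le C\sqrt\delta$. For small $\delta$ there is no first exit, and these bounds hold on $[0,t_*+2T]$.

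*Step 3: the final interval.* Take $I=[t_*-T,t_*+2T]$ and $I'=[t_*+T,t_*+2T]$. Choose $T$ small in terms of $\omega$, and then $\delta$ small in terms of both.

We have $E\le F(w,0)+\chi$, so (5) gives $\sum_{j>r}s_j\le C(\tau+\chi)$. By (22),
$$\|\Delta\|_*\le C(\tau^\circ+\sqrt\delta).$$
On $I$, this is at most $C(T+\sqrt\delta)$, and so is $|w-w^\circ|$. At the start of $I$, we have $g\le\bar F(w)-F(w,0)+C\delta$. This is negative for small $\delta$, because $\tau^\circ>0$ at that point of the predicted path. This proves (i).

On $I'$, the bounds on the weights follow from $|x-x^\circ|\le C\sqrt\delta$. They imply $\tau^\circ=0$, so $\|\Delta\|_*\le C\sqrt\delta$. The two remaining inequalities in (ii) follow from (5) and (15). ∎

## E Assembly of the proof of Theorem 1

### E.1 No failing family exists

Consider a typical sequence in Case I or II, and suppose that infinitely many of its instances have a failing family. Apply Proposition 4 with
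$$\omega<\tfrac18\min(c_2,\ c_1c_2,\ c_3).$$
Fix one such instance far enough along the sequence. Put $g_0=\min(c_2\varepsilon/2,\omega T)>0$.

A matched limit state on $I$ satisfies the hypotheses of Proposition 5, with $\hat g=g$. Since $\|\Delta\|_*\ge\varepsilon$, it cannot have $g\in[0,g_0]$. So all limit states with $g\in[0,g_0]$ are unmatched. By Lemma 6 with $s'=\tilde\sigma$, for small $\beta$ we have $\dot g\le-c_3/2$ almost everywhere in this band. As $g\le o_\beta(1)$ at the start, $g\le g_0$ throughout $I$.

A matched limit state on $I'$ must therefore satisfy alternative (ii) of Proposition 5, and in particular $g<0$. But Proposition 4(ii) then gives
$$g=\sum_jw_j^\circ(s_j-\tilde\sigma_j)+\sum_{i\le r}(w_i^\circ-w_i)(\tilde\sigma_i-s_i)+\sum_{j>r}(\hat w_j-1)s_j\ge(c_1c_2-2\omega)T\|\Delta\|_*>0 .$$
So every limit state on $I'$ is unmatched, and $\dot g\le-c_3/2$ almost everywhere on $I'$. At its end, $g\le\omega T-c_3T/2<-\omega T$. This contradicts Proposition 4(ii).

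Thus, far enough along every typical sequence, there is no failing family. On such an instance, for every $(U_0,V_0)$, every $\varepsilon$ and all small $\beta$, the sharpness flow reaches $|\Delta|<\varepsilon$ through regular points. Whitening is invertible, so depth $L$ recovers by (X1).

### E.2 Proofs of Theorem 1 and Corollary 2

*From typical sequences to neighborhoods.* Enumerate the error quantities that define a typical sequence, including $1/d_2$ and the distance of the ratios from $(\rho,\nu)$. There is $k$ such that depth $L$ recovers on almost every instance whose first $k$ errors are at most $1/k$. Otherwise one non-recovering instance for each $k$ would form a typical sequence, contrary to Appendix E.1. By Appendix B, these finitely many conditions hold with high probability when the limiting ratios are near $(\rho,\nu)$. Hence **recovery holds with high probability on a neighborhood of every point of Case I or II.**

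*Above the nuclear-norm threshold.* Let $\nu>\nu_{\rm nuc}$ and $w^\circ=\mathbf 1$, so that $b_0<1$. By (14) and the convex form of (15), $\widetilde M_\star$ is the unique feasible matrix of least nuclear norm. The two-layer flow converges to it by (X2). Step 1 of Appendix A.2 and (X1) give recovery at every depth.

*Parts (b) and (c).* Part (b) follows from the previous paragraph and the neighborhood of the Case I point. For part (c), we may assume $\gamma<1$. Cover the compact segment $\{0\}\times[(1+\gamma)r,2r]$ by finitely many neighborhoods from Cases I and II. For small $\rho$, they cover all $\nu\in[(1+\gamma)\nu_{\rm dof},\nu_{\rm nuc}]$.

*Failure in part (a).* Let $\nu_{\rm dof}<\nu<\nu_{\rm nuc}$ and $w^\circ=\mathbf 1$, so that $b_0>1$. Let $X$ be the average of $ef^\top$ over the top $\lceil\sqrt{d_2}\rceil$ singular pairs of $Z_\perp^\circ$. Then $\|X\|_*=1$, $|X|\to0$ and $\langle Z^\circ,X\rangle\to b_0$.

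The rows of $\mathcal A|_{\mathcal T^\perp}$ orthogonal to $\lambda^\circ$ are conditionally independent of $X$. Hence $\mathcal A(X+b_0\Delta^\circ)\to0$. Since $\|\mathcal B^*\mu\|\ge c|\mu|$, duality provides $\Delta\in\ker\mathcal B$ within $o(1)$ of $X+b_0\Delta^\circ$ in nuclear norm. For a small constant $h>0$, (15) shows that $M=\widetilde M_\star+h\Delta$ satisfies $\|M\|_*\le\|\widetilde M_\star\|_*-3c$.

Take a balanced factorization of $M$ and add a small multiple of the identity to its stacked Gram matrix. This gives a full-row-rank interpolator with $E<\|\widetilde M_\star\|_*-2c$. The endpoint of the loss gradient flow is continuous near this regular point, so an open set of initializations has endpoints with the same properties. Along their sharpness flows, $\|M\|_*\le E<\|\widetilde M_\star\|_*-2c$. Hence $|\Delta|\ge2c/\sqrt r$ at all times. Undoing the whitening and applying (X1) proves the claim. ∎

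*Proof of Corollary 2.* Recovery follows from Theorem 1(c). By (27) and Lemma 7, the least nuclear norm of an interpolator is at most, up to $o(1)$,
$$F(\mathbf 1,\tfrac14)\le\|M_\star\|_*-r/32\le\tfrac{63}{64}\|M_\star\|_* .$$
By matrix deviation, the rank-one restricted isometry constant is at most $C/\sqrt r+o(1)$. For large $r$, (X5) bounds the nuclear norm of every flattest interpolator by $0.99\|M_\star\|_*$. Its Frobenius error is therefore at least $0.01\|M_\star\|_*/\sqrt r\ge|M_\star|/200$. ∎

### E.3 External results used in the proof

**(X1) Slow-time limit** (Li et al., 2022, Theorems B.8–B.9 and Corollary 5.2). Consider the loss $\frac1{2n}\sum_ir_i^2$ with polynomial residuals $r_i$. Call an interpolator *regular* if the $\nabla r_i$ are linearly independent there. Suppose that gradient flow from the initialization converges to a regular interpolator $Y(0)$. Suppose also that the negative gradient flow $Y$ of $\varsigma^2/4$ times the Hessian trace, constrained to the interpolators, stays regular on $[0,S]$. Then the label-noise SGD iterate at step $\lfloor S/\eta^2\rfloor$ converges in probability to $Y(S)$ as $\eta\to0$. The localization needed for this form is given by Stéphanovitch & Stromme (2026, Propositions 38–40), and uses no feature of the architecture.

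**(X2) Two-layer flows** (Stéphanovitch & Stromme, 2026, Propositions 27, 28, 36 and 37). Almost surely, $\mathcal A$ is onto and $S_L,S_R\succ0$. From a full-row-rank stack, the two-layer loss flow converges to a regular interpolator with full-row-rank stack. From there, the sharpness flow is regular for all time, bounded and convergent. Its limit either represents the target or minimizes the sharpness globally.

The last alternative is what the proof of their Proposition 36 shows before uniqueness of the minimizer is invoked. A limit other than the target is regular, so the coefficient matrix of the linear equation for the stack converges. A positive limiting eigenvalue would force unbounded growth (their Lemma 35). A negative-semidefinite limit certifies global optimality (their Lemma 34).

**(X3) Transversality** (ibid., Proposition 30). Almost surely, at every interpolator $M\ne M_\star$, the map $\mathcal A$ sends the tangent space of the fixed-rank manifold through $M$ onto $\mathbb R^n$. Whitening preserves this property.

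**(X4) Gaussian matrices** (Vershynin, 2018; Gordon, 1988; Bai & Silverstein, 2010). Let $Y$ be an $a\times b$ standard Gaussian matrix. For a bounded set $\mathcal S\subset\mathbb R^b$, let $\mathsf w(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}\langle\xi,x\rangle$ with $\xi\sim N(0,I_b)$. Each of the following holds with probability at least $1-2e^{-t^2/2}$.

* If $a\ge b$, all singular values of $Y$ are within $\sqrt b+t$ of $\sqrt a$.
* If $\mathcal S$ is a symmetric subset of the unit ball, then $\sup_{\mathcal S}\big||Yx|-\sqrt a\,|x|\big|\le C(\mathsf w(\mathcal S)+t)$ (matrix deviation).
* If $\mathcal S$ lies on the unit sphere, then $\inf_{\mathcal S}|Yx|\ge\sqrt{a-1}-\mathsf w(\mathcal S)-t$ (Gordon's inequality).

If $b/a\to\rho\in(0,1]$, the singular-value distribution of $Y/\sqrt a$ converges to a law with positive density on $(1-\sqrt\rho,1+\sqrt\rho)$ and no mass elsewhere (Marchenko–Pastur).

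**(X5) Flattest interpolators** (Gatmiry et al., 2023, Theorem 1). Suppose that $n^{-1}\sum_i\langle A_i,X\rangle^2\in[1-\delta,1+\delta]$ for all rank-one $X$ of unit norm. Then, at any depth, an interpolator of minimal Hessian trace has nuclear norm at most $(1+\delta)/(1-\delta)$ times the least nuclear norm of an interpolator.
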